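\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,geometry,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\spec}{\mathsf{sp}}
\numberwithin{equation}{section}

\title[Three derivatives per genus]{The $1/n$-expansion for polynomials in GOE, GUE and GSE matrices: three derivatives per genus}
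\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $P$ be a fixed self-adjoint noncommutative polynomial with matrix coefficients, evaluated at independent GOE, GUE or GSE matrices of order $n$. We prove that the coefficient of $n^{-m}$ in its mean Stieltjes transform is at most $C^m m!\,\kappa^{-(3m-1)/2}$, where $\kappa$ is the distance, capped at $1$, to a finite subset of the limiting spectrum. Nothing is assumed about the limiting density, and a single GUE matrix attains both the exponent and the factorial. It follows that the $1/n$-expansion of linear statistics holds with the exponent $3/2$ conjectured by Chen, Garza-Vargas and van Handel, with constants depending on $P$. In particular, test functions with bounded $C^{3M/2}$ norm have an expansion with error $O(n^{-M})$. At energies bounded away from the finite set, the mean Stieltjes transform has an expansion to every order down to the scale $\log n/n$.
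\end{abstract}

\section{Main results}\label{SectionMain}

For one GUE matrix of order $n$, each factor $n^{-2}$ in the expansion of a linear statistic costs three derivatives of the test function. We show that three derivatives are enough for every polynomial in several Gaussian matrices.

Let $X=(X_1,\dots,X_d)$ be independent matrices of order $n$, all from GOE, all from GUE or all from GSE. Let $s=(s_1,\dots,s_d)$ be a free semicircular family. Fix a self-adjoint polynomial $P\in M_D(\C)\otimes\C\langle x_1,\dots,x_d\rangle$ of degree $r\ge1$, and let $\spec$ be the spectrum of $P(s)$. We write $\tr$ for the normalized trace. For each polynomial $h$, Wick's formula gives a finite expansion
\begin{equation}\label{Expansion}
 \E\tr h(P(X))=\sum_{m\ge0}\frac{\nu_m(h)}{n^m},
\end{equation}
in which $\nu_0$ is the spectral distribution of $P(s)$. For large $|z|$ put
\[
 g_m(z)=\sum_{j\ge0}\nu_m(x^j)z^{-j-1}.
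\]
The constants $c,C,K$ depend on $P$, including $D$, and on the ensemble. A subscript indicates a further dependence.

\begin{theorem}\label{thm:Sing}
There is a finite nonempty set $\Sigma\subset\spec$ with the following property. For every $m\ge1$ the function $g_m$ extends holomorphically to $\C\setminus\spec$, and there
\begin{equation}\label{SingBound}
 |g_m(z)|\le C^m\,m!\;\kappa(z)^{-(3m-1)/2},\qquad \kappa(z):=\min\{1,\dist(z,\Sigma)\}.
\end{equation}
\end{theorem}

Thus no edge, cusp, atom or other singularity of any polynomial makes the expansion grow faster than the edge of the semicircle does. Neither the exponent nor the factorial can be lowered in general (Remark~\ref{rem:Sharp}). The bound is uniform in $m$, which allows us to sum the series and obtain statements at finite $n$.

\begin{theorem}\label{thm:Poly}
There is $K$, with $\spec\subset[-K/4,K/4]$, such that for every polynomial $h$ of degree at most $q$ and all $q,m\ge1$,
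\begin{equation}\label{PolyCoef}
 |\nu_m(h)|\le \frac{C^m\,q^{3(m-1)/2}}{\sqrt{m!}}\,\sup_{[-K,K]}|h|.
\end{equation}
If $n\ge q$, then for every $M\ge1$,
\begin{equation}\label{PolyRem}
 \Bigl|\E\tr h(P(X))-\sum_{m=0}^{M-1}\frac{\nu_m(h)}{n^m}\Bigr|\le C_M\,\frac{q^{3M/2}}{n^M}\,\sup_{[-K,K]}|h|.
\end{equation}
\end{theorem}

In the next theorem $\|\cdot\|_{C^a}$ is the usual H\"older norm on $\R$.

\begin{theorem}\label{thm:Smooth}
Each $\nu_m$ with $m\ge1$ is a distribution supported in $\spec$, and it extends to a bounded functional on $C^a(\R)$ for every $a>3(m-1)/2$. For all $M,n\ge1$,
\begin{equation}
 \Bigl|\E\tr h(P(X))-\sum_{m=0}^{M-1}\frac{\nu_m(h)}{n^m}\Bigr|\le \frac{C_M}{n^M}\,\|h\|_{C^{3M/2}}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:Stieltjes}
Let $z=E+i\eta$ with $|E|\le K$ and $0<\eta\le1$, and let $\kappa=\kappa(z)$. For all $M,n\ge1$,
\begin{equation}\label{StieltjesRem}
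 \Bigl|\E\tr (z-P(X))^{-1}-\sum_{m=0}^{M-1}\frac{g_m(z)}{n^m}\Bigr|
 \le C_M\Bigl(\frac{1}{n^M\kappa^{(3M-1)/2}}+\frac{e^{-cn\eta\sqrt\kappa}}{\eta}\Bigr).
\end{equation}
\end{theorem}

If $E$ stays at a fixed positive distance from $\Sigma$, the right-hand side is $O(n^{-M})$ as soon as $\eta$ exceeds a large multiple of $\log n/n$.

\begin{theorem}\label{thm:Entire}
(i) Let $h$ be entire, with $|h(z)|=O(e^{\sigma|z|^{2/r}})$. Then for $n>C\sigma$ the series in \eqref{Expansion} converges absolutely, and \eqref{Expansion} holds.

(ii) Let $r=1$, and put $H(\xi)=\max_{\lambda\in\spec}\lambda\re\xi$. For all $n\ge 1$ and $\xi\in\C$, the moment generating function satisfies
\begin{equation}
 \Bigl|\E\tr e^{\xi P(X)}-\int e^{\xi x}\nu_0(dx)\Bigr|\le\frac Cn\exp\Bigl(H(\xi)+\frac{C|\xi|^3}{n^2}\Bigr).
\end{equation}
\end{theorem}

Part (i) is elementary. Part (ii) uses Theorem~\ref{thm:Sing}.

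\section{Introduction and Preliminaries}\label{SectionIntro}

\begin{definition}
Let $\beta=1,2,4$ for GOE, GUE, GSE respectively. A matrix from the ensemble is self-adjoint, with independent centered real, complex or quaternionic Gaussian entries on and above the diagonal. The off-diagonal entries are isotropic with $\E|X_{ab}|^2=1/n$, and the diagonal entries are real with variance $2/(\beta n)$. A GSE matrix is regarded as a complex matrix of size $2n$.
\end{definition}

F.~G\"otze and A.~Tikhomirov~\cite{GT} showed that the mean density $p$ of one GUE matrix solves
\begin{equation}\label{GUEdiff}
 n^{-2}p'''+(4-x^2)p'+xp=0.
\end{equation}
From this equation U.~Haagerup and S.~Thorbj{\o}rnsen~\cite{HT3} obtained an expansion in which each power of $n^{-2}$ comes with an operator of third order. O.~Kopelevitch~\cite{K} proved that it converges, for large $n$, when the test function is entire of order two and finite type. Y.~Naprienko~\cite{N} carried the convergence over to GOE and GSE by means of third order equations that couple their densities to the GUE density. He also computed their moment generating functions, answering a question from~\cite{HT1}.

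For a general polynomial in several matrices no equation like \eqref{GUEdiff} is known. The first terms of the expansion were controlled by U.~Haagerup and S.~Thorbj{\o}rnsen~\cite{HT2} and by H.~Schultz~\cite{S}. F.~Parraud~\cite{P} obtained all orders for GUE, at the price of four derivatives for each $n^{-2}$. C.-F.~Chen, J.~Garza-Vargas and R.~van Handel~\cite{CGH} proved an estimate of the form \eqref{PolyRem} for all three ensembles, with $q^{2M}$ in place of $q^{3M/2}$. B.~Collins and M.~Nagatsu~\cite{CN} extended it to several traces, with the same exponent.

In \cite[Section 1.3.2]{CGH} it is conjectured that $2$ can be replaced by $3/2$, and the one-matrix expansion based on \eqref{GUEdiff} is given as evidence. Theorem~\ref{thm:Poly} proves this for every fixed polynomial in Gaussian matrices. The estimates of \cite{CGH} also cover growing $D$ and Haar distributed matrices, which we do not treat.

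The algebraicity of $g_0$ is due to D.~Shlyakhtenko and P.~Skoufranis~\cite{SS}. Local laws, which concern the leading term in \eqref{StieltjesRem}, were proved by L.~Erd\H{o}s, T.~Kr\"uger and Yu.~Nemish~\cite{EKN} in the bulk under stability assumptions, and by J.~Fronk, T.~Kr\"uger and Yu.~Nemish~\cite{FKN} at the regular edges of quadratic polynomials.

Our proof runs as follows. In Section~\ref{SectionDifferential} we replace \eqref{GUEdiff} by a heat equation on averaged determinants of linear pencils. In Section~\ref{SectionLoop} we estimate the expansion of its solution when the free resolvent has norm at most $1/\eta$. We go back along a characteristic for a time $\gamma$, which costs $\gamma\eta^{-2}$ per order. At the end of this path the linearized Dyson equation has a gap $\gamma$, and a direct estimate costs $\gamma^{-3}$ per order. Both costs equal $\eta^{-3/2}$ at $\gamma=\sqrt\eta$.

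The constants in this argument grow with $m$ in an uncontrolled way. In Section~\ref{SectionSing} we use it only to bound the orders of the poles of $g_m$ on a fixed Riemann surface. The maximum principle then supplies the constant $C^mm!$. In Sections~\ref{SectionAsymptotic} and~\ref{SectionMoment} we follow the idea of \cite{K,N} that a convergent expansion determines the answer at finite $n$.

Several ingredients are borrowed. These are the reduction of averaged determinants to a fixed number of variables (see~\cite{BH}), the replica trick, linearization~\cite{HT2}, the Dyson equation with matrix coefficients~\cite{Le}, and the method of characteristics (see~\cite{SW}). Graphs without vertices of degree one or two are used for a similar count in~\cite{FS}. The normalization in Lemma~\ref{lem:Gap} is a non-Hermitian version of the balanced polar decomposition of~\cite{AEK}.

We need two preliminary facts.

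\begin{lemma}\label{lem:Wick}
For all $n\ge1$ and $j,m\ge0$,
\begin{gather}
 \E\|P(X)\|^j\le\bigl(C(1+j/n)\bigr)^{rj/2},\qquad
 \sum_{m\ge0}\frac{|\nu_m(x^j)|}{n^m}\le\bigl(C(1+j/n)\bigr)^{rj/2},\label{Moments}\\
 |\nu_m(x^j)|\le m!\,C^j,\qquad \nu_m(x^j)=0\quad\text{for } m>rj/2.\label{Crude}
\end{gather}
\end{lemma}

\begin{proof}
The first bound follows from the standard estimate $\E\|X_i\|^j\le(C+C\sqrt{j/n})^j$.

By Wick's formula, the mean normalized trace of a word of length $2p$ in GOE or GUE matrices is a polynomial in $1/n$ of degree at most $p$. Its coefficients are nonnegative, and they do not exceed the coefficients $\varepsilon_m(p)$ of $\E\tr X_1^{2p}$ for GOE. Words of odd length have mean zero. The polynomial for GSE is the one for GOE with $n$ replaced by $-2n$, see \cite{BP} and \cite[Section 6]{CGH}. Hence
\begin{equation}\label{Duality}
 \nu_m^{GSE}=(-1/2)^m\nu_m^{GOE}.
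\end{equation}
Expanding $P^j$ into words gives the second bound in \eqref{Moments} and the vanishing in \eqref{Crude}. Taking $n=p$ gives $\varepsilon_m(p)\le p^mC^p\le m!\,(eC)^p$, which proves the remaining bound.
\end{proof}

From now on $K\ge4$ is so large that $\spec\subset[-K/4,K/4]$ and $\E\|P(X)\|^j\le(K/2)^j$ for $j\le n$.

\begin{lemma}\label{lem:Lin}
There are constant matrices $A_i^0$, a matrix $\Lambda^0(z)$ affine in $z$, and unitriangular polynomial matrices $U(x),V(x)$, such that
\[
 \Lambda^0(z)-\sum_i A^0_ix_i=U(x)\,\diag\bigl(z-P(x),1\bigr)\,V(x).
\]
\end{lemma}

\begin{proof}
Remove the monomials of degree at least two one at a time, using
\[
 \begin{pmatrix}1&b\\0&1\end{pmatrix}\begin{pmatrix}a+bc&0\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-c&1\end{pmatrix}=\begin{pmatrix}a&b\\-c&1\end{pmatrix}.\qedhere
\]
\end{proof}

\section{Differential equations on averaged determinants}\label{SectionDifferential}

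In this section and the next one the ensemble is GUE or GOE, and $\theta=\beta/2$. For GUE let $\V=M_k(\C)$. For GOE let $k$ be even, and let $\V$ be the space of complex antisymmetric $k\times k$ matrices. Gradients on $\V$ are taken with respect to the nondegenerate bilinear form $\langle u,v\rangle=\Tr uv$.

Fix arbitrary $A_1,\dots,A_d\in\V$. The operator
\[
 S(u)=\sum_iA_iuA_i
\]
preserves $\V$ and is symmetric for this form. Let $\Delta$ be the second order operator in $\Lambda\in\V$ with constant coefficients for which $\Delta e^{\langle\Lambda,u\rangle}=\langle u,Su\rangle e^{\langle\Lambda,u\rangle}$. Put $L=\Lambda\otimes1-\sqrt t\sum_iA_i\otimes X_i$ and
\[
 \psi(t,\Lambda)=\E\det L\quad\text{(GUE)},\qquad \psi(t,\Lambda)=\E\Pf L\quad\text{(GOE)}.
\]

\subsection{The heat equation}
\begin{proposition}\label{prop:Heat}
With $\hbar=1/(\theta n)$, the polynomial $\psi$ satisfies $\partial_t\psi=-\frac\hbar2\Delta\psi$.
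\end{proposition}

\begin{proof}
Take Grassmann variables $\chi_{aj},\bar\chi_{aj}$ with $a\le k$, $j\le n$, and set $\bar\chi=\chi$ for GOE. The determinant or Pfaffian of $L$ is the Berezin integral of $\exp(\theta\bar\chi^TL\chi)$. The exponent equals $\Tr\Lambda Q-\sqrt t\sum_i\Tr X_iY_i$, where
\[
 Q_{ba}=\theta\sum_j\bar\chi_{aj}\chi_{bj},\qquad (Y_i)_{lj}=\theta\sum_{a,b}(A_i)_{ab}\bar\chi_{aj}\chi_{bl}.
\]
For GOE the matrix $Q$ is antisymmetric and the $Y_i$ are symmetric. In both cases the average of $\exp(-\sqrt t\Tr X_iY_i)$ is $\exp(\frac{t\hbar}2\Tr Y_i^2)$. Exchanging two Grassmann variables gives $\Tr Y_i^2=-\Tr A_iQA_iQ$. So $\psi$ is the Berezin integral of $\exp(\langle\Lambda,Q\rangle-\frac{t\hbar}2\langle Q,SQ\rangle)$, and this integrand solves the equation.
\end{proof}

Let $f=\log\det$. Up to a sign, $\psi(0,\Lambda)=e^{f(\Lambda)/\hbar}$. For invertible $\Lambda$ define formal power series $F_m$ in $t$ by
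\begin{equation}\label{DefF}
 F:=\hbar\log\bigl(e^{-t\hbar\Delta/2}e^{f/\hbar}\bigr)=\sum_{m\ge0}\hbar^mF_m(t,\Lambda).
\end{equation}
The coefficient of each power of $t$ is a polynomial in $\hbar$, and
\begin{equation}\label{HJ}
 \partial_tF=-\tfrac12\langle\nabla F,S\nabla F\rangle-\tfrac\hbar2\Delta F.
\end{equation}

\subsection{The loop expansion}
Let $Z=Z(t,\Lambda)\in\V$ be the solution of the Dyson equation
\begin{equation}\label{Dyson}
 Z^{-1}=\Lambda-tS(Z)
\end{equation}
with $Z(0,\Lambda)=\Lambda^{-1}$. Put $\cZ(u)=ZuZ$ and $\Pi=-tS(1-t\cZ S)^{-1}$.

\begin{lemma}\label{lem:Graphs}
We have $\nabla F_0=Z$ and $F_1=-\frac12\Tr_\V\log(1-t\cZ S)$. For $m\ge2$,
\begin{equation}\label{Graphs}
 F_m(t,\Lambda)=G_m(t,Z):=\sum_\Gamma\frac{a_\Gamma(t,Z)}{|\mathrm{Aut}\,\Gamma|}.
\end{equation}
The sum is over the connected graphs with $m$ independent cycles and all degrees at least three. The number $a_\Gamma$ is the contraction of the tensors $\Pi$ on the edges with the tensors $f^{(j)}(Z^{-1})$ at the vertices of degree $j$. Each such graph has at most $3(m-1)$ edges.
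\end{lemma}

\begin{proof}
This is the stationary phase formula in Feynman's form, see \cite{BIZ}. Wick's theorem writes $F_m$ as the same kind of sum over all connected graphs with $m$ independent cycles, with $-tS$ on the edges and $f^{(j)}(\Lambda)$ at the vertices.

Summing over the trees attached to a vertex moves the argument of $f^{(j)}$ from $\Lambda$ to the solution $\Lambda_*$ of $\Lambda_*=\Lambda-tS\nabla f(\Lambda_*)$, which is $Z^{-1}$. In particular $\nabla F_0=\nabla f(\Lambda_*)=Z$. Since $f''(Z^{-1})=-\cZ$, summing over chains of vertices of degree two replaces $-tS$ by $\Pi$. For $m=1$ the graphs left after removing the trees are cycles, and they contribute $\sum_{\ell\ge1}\Tr_\V(t\cZ S)^\ell/(2\ell)$.

Finally, for a graph with $e$ edges and $v$ vertices, $e-v=m-1$ and $2e\ge3v$ give $e\le3(m-1)$.
\end{proof}

Note that $f^{(j)}(Z^{-1})[u_1,\dots,u_j]$ is $(-1)^{j-1}$ times the sum of $\Tr Zu_{\pi(1)}\cdots Zu_{\pi(j)}$ over the cyclic orders $\pi$. So $G_m$ is a polynomial of degree at most $6(m-1)$ in $Z$ and at most $3(m-1)$ in $\Pi$.

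\begin{corollary}\label{cor:Transport}
Let $Z$ and $1-t\cZ S$ be invertible. Near $\Lambda=Z^{-1}+tS(Z)$ define the functions $F_a$ by Lemma~\ref{lem:Graphs} and the local solution of \eqref{Dyson}. Then for $m\ge2$,
\begin{equation}\label{Transport}
 \partial_tG_m(t,Z)=-\frac12\Delta F_{m-1}-\frac12\sum_{a=1}^{m-1}\langle\nabla F_a,S\nabla F_{m-a}\rangle.
\end{equation}
\end{corollary}

\begin{proof}
At fixed $Z$ we have $\partial_tG_m=\partial_tF_m+\langle\nabla F_m,SZ\rangle$. For small $t$ the claim is therefore the coefficient of $\hbar^m$ in \eqref{HJ}. By \eqref{Dyson},
\begin{equation}\label{dZ}
 dZ=-(1-t\cZ S)^{-1}\cZ\,d\Lambda.
\end{equation}
So both sides of \eqref{Transport} are polynomials in $(t,Z)$ divided by powers of $\det(1-t\cZ S)$, and the identity persists.
\end{proof}

\section{Estimates for the loop expansion}\label{SectionLoop}

For invertible $Z\in\V$ put
\[
 \varrho(Z)=\limsup_{\ell\to\infty}\Bigl(\sum_{i_1,\dots,i_\ell}\|ZA_{i_1}Z\cdots A_{i_\ell}Z\|_{HS}^2\Bigr)^{1/\ell}.
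\]
This is the spectral radius of each of the two positive maps
\[
 \Phi(x)=\sum_iZA_ixA_i^*Z^*,\qquad \Phi'(y)=\sum_iZ^*A_i^*yA_iZ
\]
on $M_k(\C)$. By the Cauchy--Schwarz inequality, the spectral radius of $\cZ S$ on $M_k(\C)$ is at most $\varrho(Z)$.

The next bound does not involve the norms of $Z$ and $A_i$.

\begin{lemma}\label{lem:Gap}
Let $t\ge0$, $0<\gamma<1$ and $t\varrho(Z)\le1-\gamma$. Then for $m\ge2$,
\[
 |G_m(t,Z)|\le C_{m,k}\,\gamma^{-3(m-1)}.
\]
\end{lemma}

\begin{proof}
Let $a,b$ be invertible matrices, with $a=b^T$ for GOE. The substitution
\begin{equation}\label{Gauge}
 A_i\mapsto aA_ib,\qquad Z\mapsto b^{-1}Za^{-1}
\end{equation}
does not change $G_m$. Indeed, it is induced by the linear automorphism $\Lambda\mapsto a\Lambda b$ of $\V$. This automorphism adds a constant to $f$ and carries $\Delta$ to the operator built from the new $A_i$. We apply \eqref{Gauge} twice.

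Let $\lambda=1-\gamma/2$, and put $x=\sum_{\ell\ge0}(t\Phi/\lambda)^\ell(1)$ and $y=\sum_{\ell\ge0}(t\Phi'/\lambda)^\ell(1)$. These matrices are positive definite, with $t\Phi(x)\le\lambda x$ and $t\Phi'(y)\le\lambda y$. For GOE, antisymmetry gives $y=\bar x=x^T$. Apply \eqref{Gauge} with $a=y^{1/2}$ and $b=x^{1/2}$. After that $t\Phi(1)\le\lambda$ and $t\Phi'(1)\le\lambda$, that is,
\[
 t\sum_iA_iA_i^*\le\lambda(Z^*Z)^{-1},\qquad t\sum_iA_i^*A_i\le\lambda(ZZ^*)^{-1}.
\]

Now apply \eqref{Gauge} with $a=(Z^*Z)^{1/4}$ and $b=(ZZ^*)^{1/4}$. Again $a=b^T$ for GOE. The new $Z$ is unitary. For the new $A_i$, the positive map $\Psi(x)=t\sum_iA_ixA_i^*$ satisfies
\[
 \Psi(b^{-2})\le\lambda a^{-2},\qquad \Psi^*(a^{-2})\le\lambda b^{-2}.
\]
Hence $\Psi^*\Psi(b^{-2})\le\lambda^2b^{-2}$, and the positive map $\Psi^*\Psi$ has spectral radius at most $\lambda^2$. So $\|\Psi\|\le\lambda$ as an operator for the Hilbert--Schmidt norm.

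For a word $w=i_1\dots i_\ell$ put $A_w=A_{i_1}ZA_{i_2}\cdots ZA_{i_\ell}$, and let $w'$ be the reversed word. The matrix $t^\ell\sum_{|w|=\ell}A_wA_w^*$ is obtained from $1$ by $\ell$ applications of $\Psi$ and by unitary conjugations. Therefore $t^\ell\sum_{|w|=\ell}\|A_w\|_{HS}^2\le k\lambda^\ell$. Since
\[
 \Pi(u)=-\sum_{\ell\ge1}t^\ell\sum_{|w|=\ell}A_wuA_{w'},
\]
the Cauchy--Schwarz inequality gives $\|\Pi\|\le2k/\gamma$. The vertex tensors are bounded because $Z$ is unitary, and each graph in \eqref{Graphs} has at most $3(m-1)$ edges.
\end{proof}

Now let $\tau$ be the trace of the semicircular family. Whenever the inverse exists, put
\[
 R(t,\Lambda)=\Bigl(\Lambda\otimes1-\sqrt t\sum_iA_i\otimes s_i\Bigr)^{-1},\qquad Z(t,\Lambda)=(\mathrm{id}\otimes\tau)R(t,\Lambda).
\]
By Lemma~\ref{lem:Fock}, this $Z$ lies in $\V$, solves \eqref{Dyson}, and satisfies $|t|\varrho(Z)<1$. So the formulas of Lemma~\ref{lem:Graphs} define holomorphic functions $F_m(t,\Lambda)$, $m\ge1$, on the whole open set where $R$ exists. The logarithm in $F_1$ is the principal one.

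\begin{theorem}\label{thm:Loop}
Let $0\le t\le1$, $0<\eta\le1/4$ and $\|R(t,\Lambda)\|\le1/\eta$. Then for every $m\ge1$,
\begin{equation}\label{LoopBound}
 |F_m(t,\Lambda)|\le C_{m,A}\;\eta^{-3(m-1)/2}\,|\log\eta|^m.
\end{equation}
\end{theorem}

\begin{proof}
We use induction on $m$. By \eqref{dZ}, $(1-t\cZ S)^{-1}\cZ u=(\mathrm{id}\otimes\tau)(RuR)$ for $u\in\V$. Hence
\[
 (1-t\cZ S)^{-1}=1+t(1-t\cZ S)^{-1}\cZ S
\]
has norm $O(\eta^{-2})$ on $\V$. So every eigenvalue $\mu$ of $t\cZ S$ on $\V$ satisfies $|\mu|<1$ and $|1-\mu|\ge c\eta^2$. This proves \eqref{LoopBound} for $m=1$.

Let $m\ge2$. Put $Z=Z(t,\Lambda)$, $\gamma=\sqrt\eta$ and $t_0=(1-\gamma)t$. For $t'\in[t_0,t]$ let $\Lambda_{t'}=Z^{-1}+t'S(Z)$. By Lemma~\ref{lem:Fock},
\[
 Z(t',\Lambda_{t'})=Z,\qquad \|R(t',\Lambda_{t'})\|\le1/\eta.
\]
Then $\|R(t',\cdot)\|\le2/\eta$ on the ball of radius $\eta/2$ around $\Lambda_{t'}$. The induction hypothesis bounds $F_1,\dots,F_{m-1}$ on this ball. By Cauchy's estimates, the right-hand side of \eqref{Transport} at $(t',\Lambda_{t'})$ is
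\[
 O\bigl(\eta^{-2}\eta^{-3(m-2)/2}|\log\eta|^m\bigr).
\]
We integrate \eqref{Transport} over $[t_0,t]$, an interval of length at most $\gamma$. At $t_0$ we use Lemma~\ref{lem:Gap}, which applies because $t_0\varrho(Z)\le1-\gamma$. This gives
\[
 |G_m(t,Z)|\le C_{m,A}\Bigl(\gamma^{-3(m-1)}+\gamma\,\eta^{-2}\eta^{-3(m-2)/2}|\log\eta|^m\Bigr),
\]
which implies \eqref{LoopBound}.
\end{proof}

\section{Singularities of the coefficients}\label{SectionSing}

Here we prove Theorem~\ref{thm:Sing}.

\subsection{GUE and GOE cases}
For GUE let $\Lambda(z),A_i$ be the matrices $\Lambda^0(z),A_i^0$ of Lemma~\ref{lem:Lin}. For GOE replace each of those matrices $B$ by $\left(\begin{smallmatrix}0&B\\-B^T&0\end{smallmatrix}\right)$. Let $k$ be the resulting size. We use the superscript $(N)$ for the objects of Sections~\ref{SectionDifferential} and~\ref{SectionLoop} built from $\Lambda(z)\otimes1_N$ and $A_i\otimes1_N$, and regard them as functions of $(t,z)$.

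GOE matrices and the operators $s_i$ are symmetric (see the Appendix). So in both cases Lemma~\ref{lem:Lin} gives
\begin{equation}\label{Replica}
 \psi^{(N)}(t,z)=\pm\E\det\bigl(z-P(\sqrt tX)\bigr)^N,\qquad
 \|R^{(N)}(1,z)\|\le C+\frac{C}{\dist(z,\spec)}.
\end{equation}

\begin{lemma}\label{lem:Replica}
For $m\ge1$ there are rational numbers $c_{m,N}$ such that for large $|z|$,
\begin{equation}\label{gReplica}
 g_m(z)=\sum_{N=1}^{m+1}c_{m,N}\,\partial_zF_m^{(N)}(1,z).
\end{equation}
\end{lemma}

\begin{proof}
Let $W=\Tr\log(1-P(\sqrt tX)/z)$, a formal series in $1/z$. Then $\log\E e^{NW}$ is the sum over $p\ge1$ of $N^p/p!$ times the $p$-th cumulant of $W$. By Wick's formula, a joint cumulant of $p$ traces of words is a Laurent polynomial in $n$ of degree at most $2-p$. So the coefficient of $n^{1-m}$ in $\log\E e^{NW}$ is a polynomial $\pi_m(N)$ of degree at most $m+1$ in $N$, with $\pi_m(0)=0$. At $t=1$,
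\[
 \pi_m'(0)=-D\sum_{j\ge1}\frac{\nu_m(x^j)}{jz^j},\qquad\text{so that}\qquad \partial_z\pi_m'(0)=Dg_m(z).
\]

By Proposition~\ref{prop:Heat}, \eqref{DefF} and \eqref{Replica}, $\pi_m(N)=\theta^{1-m}F_m^{(N)}(t,z)$ as double series in $t$ and $1/z$. The function $F_m^{(N)}$ is holomorphic for complex $|t|<2$ and large $|z|$, because $R^{(N)}$ exists there. Its Laurent coefficients in $z$ are holomorphic in $t$, so they equal those of $\theta^{m-1}\pi_m(N)$ at $t=1$ as well. It remains to express $\pi_m'(0)$ through $\pi_m(1),\dots,\pi_m(m+1)$ by Lagrange interpolation.
\end{proof}

Formula \eqref{gReplica} continues $g_m$ to $\C\setminus\spec$. Theorem~\ref{thm:Loop}, the bound in \eqref{Replica} and Cauchy's estimate give, for real $E$ and small $\eta>0$,
\begin{equation}\label{Ray}
 |g_m(E\pm i\eta)|\le C_m\,\eta^{-(3m-1)/2}|\log\eta|^m.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:Sing} for GUE and GOE]
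Let $Z(z)=Z^{(1)}(1,z)$, and let $\delta(z)$ be the determinant of $1-\cZ S$ on the whole of $M_k(\C)$. Both are holomorphic on $\C\setminus\spec$, and $\delta\ne0$ there. As $Z(z)$ solves the polynomial system $(\Lambda(z)-S(Z))Z=1$ with invertible Jacobian, it is an algebraic function.

Let $\mathcal R$ be its compact Riemann surface, into which our branch embeds $\C\setminus\spec$. Let $\mathcal E\subset\mathcal R$ be the finite set formed by the poles of $z$ and $Z$, the zeros of $\delta$, and the ramification points of $z$. It does not meet the embedded copy of $\C\setminus\spec$. Define
\[
 \Sigma=\bigl(z(\mathcal E)\cap\spec\bigr)\cup\{\max\spec\}.
\]

We have $Z^{(N)}=Z\otimes1_N$. So for $N$ copies the operator $1-\cZ S$ on $M_k(\C)\otimes M_N(\C)$ is the operator for one copy, tensored with the identity. Hence the entries of $\delta\Pi^{(N)}$ are polynomials in $Z$ whose degree is bounded independently of $N$. The same holds for $\delta\,\partial_zZ$ by \eqref{dZ}. By Lemmas~\ref{lem:Graphs} and~\ref{lem:Replica}, $g_m$ is a polynomial in $Z$ and $1/\delta$ of degree at most $Cm$. Thus $g_m$ is meromorphic on $\mathcal R$, its poles lie in $\mathcal E$, and their orders are at most $C'm$.

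By \eqref{Crude} there is $\rho$ such that $|g_m(z)|\le m!$ for $|z|\ge\rho$ and all $m$. Fix a closed disc $B$ in this region, and view it as a subset of $\mathcal R$. Let $u$ be the sum of the Green functions of $\mathcal R\setminus B$ with poles at the points of $\mathcal E$. The function $\log|g_m|-C'mu$ extends subharmonically across $\mathcal E$, and it is at most $\log m!$ on $\partial B$. By the maximum principle,
\begin{equation}\label{BW}
 |g_m|\le m!\,e^{C'mu}\quad\text{on }\mathcal R\setminus B.
\end{equation}
In particular $|g_m|\le C^mm!$ on each compact subset of $\mathcal R\setminus\mathcal E$.

Let $E\in\Sigma$. A small upper half-disc centered at $E$ embeds into a closed coordinate disc $B'$ around a point $p\in\mathcal R$ with $z(p)=E$. We choose $B'$ so that $B'\setminus\{p\}$ contains no point of $\mathcal E$ and no zero of $z-E$. Near $p$, unless $g_m\equiv0$, the modulus $|g_m|$ is asymptotic to a constant times a power of $|z-E|$. By \eqref{Ray} the exponent is at least $-(3m-1)/2$. Therefore
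\[
 \log|g_m|+\frac{3m-1}2\log|z-E|
\]
is bounded above near $p$ and extends subharmonically to $B'$. On $\partial B'$ it is at most $\log(C^mm!)$ by \eqref{BW}, so the same bound holds inside. This is \eqref{SingBound} in the upper half-disc, whose radius does not depend on $m$. The lower half-disc is treated in the same way.

The remaining points of $\C\setminus\spec$ with $|z|\le\rho$ lie in a fixed compact subset of $\mathcal R\setminus\mathcal E$, where \eqref{BW} applies.
\end{proof}

\begin{lemma}\label{lem:Measure}
The functional $\nu_1$ is a finite signed measure on $\spec$.
\end{lemma}

\begin{proof}
By \eqref{gReplica}, $g_1$ is a combination, with rational coefficients, of logarithmic derivatives of algebraic functions. So near $E\in\Sigma$ in the upper half-plane
\[
 g_1(z)=\frac{a_E}{z-E}+O(|z-E|^{\epsilon-1}),
\]
with $a_E$ real and $\epsilon>0$. Since $g_1(\bar z)=\overline{g_1(z)}$, the same $a_E$ appears in the lower half-plane. Subtract these poles in $\nu_1(h)=\frac1{2\pi i}\oint hg_1\,dz$ and shrink the contour to the real axis. This writes $\nu_1$ as $\sum_E a_E\delta_E$ plus an integrable density that vanishes outside $\spec$.
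\end{proof}

\subsection{GSE case}
Theorem~\ref{thm:Sing} and Lemma~\ref{lem:Measure} follow from the GOE case by \eqref{Duality}.

\begin{remark}\label{rem:Sharp}
For one GUE matrix, \eqref{GUEdiff} gives $g_{2j}'''=(z^2-4)g_{2j+2}'-zg_{2j+2}$, see \cite{HT3}. Hence $g_{2j}(z)\sim c_j(z-2)^{-(6j-1)/2}$ as $z\to2$ for $j\ge1$, where
\[
 c_1=\frac1{32},\qquad c_{j+1}=\frac{(6j-1)(6j+1)(6j+3)}{96(j+1)}\,c_j.
\]
So $c_j\ge c^j(2j)!$, and \eqref{SingBound} is attained for even $m$, up to the value of $C$. The power of $q$ in \eqref{PolyCoef} is sharp too. A smaller power, applied to polynomial approximations of $(z-x)^{-1}$, would give a weaker singularity at $z=2$.
\end{remark}

\section{Asymptotic expansion for polynomials in Gaussian Ensembles}\label{SectionAsymptotic}

From here on all three ensembles are treated together. For $f$ holomorphic near $\spec$ put $\nu_m(f)=\frac1{2\pi i}\oint fg_m\,d\zeta$, where the contour surrounds $\spec$.

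\subsection{Polynomial test functions}
\begin{lemma}\label{lem:Contour}
Let $q\ge1$. Let $f$ be entire, with $|f(\zeta)|\le e^{q|\im\zeta|}$ for $|\re\zeta|\le K/2$, $|\im\zeta|\le1$. Then for $m\ge1$,
\[
 |\nu_m(f)|\le C^mm!\max\{1,q/m\}^{3(m-1)/2}.
\]
In particular $|\nu_m(f)|\le C^mq^{3(m-1)/2}/\sqrt{m!}$ for $1\le m\le rq$.
\end{lemma}

\begin{proof}
For $m=1$ use Lemma~\ref{lem:Measure}. For $m\ge2$ integrate over the boundary of the rectangle $|\re\zeta|\le K/2$, $|\im\zeta|\le y$, where $y=\min\{1,m/q\}$. There $|f|\le e^m$. As $\Sigma$ is finite, $\oint\kappa(\zeta)^{-(3m-1)/2}|d\zeta|\le Cy^{-3(m-1)/2}$. Now apply \eqref{SingBound}. The last claim follows from Stirling's formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Poly}]
Let $\sup_{[-K,K]}|h|=1$. Then $|h(K\cos\phi)|\le e^{q|\im\phi|}$ for complex $\phi$. On the rectangle of Lemma~\ref{lem:Contour}, $\zeta=K\cos\phi$ satisfies $|\im\phi|\le|\im\zeta|$. So the lemma applies. It gives \eqref{PolyCoef}, since $\nu_m(h)=0$ for $m>rq/2$.

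If $q^{3/2}\le n$, summing \eqref{PolyCoef} over $m\ge M$ bounds the left-hand side of \eqref{PolyRem} by
\[
 \frac{q^{3(M-1)/2}}{n^M}\sum_{m\ge M}\frac{C^m}{\sqrt{m!}}.
\]
If $q^{3/2}>n\ge q$, we bound each term on the left-hand side separately. Chebyshev's inequality $|h(x)|\le1+(2|x|/K)^q$ and the choice of $K$ give $|\E\tr h(P(X))|\le2$. The other terms are at most $C^m(q^{3/2}/n)^m$ with $m<M$.
\end{proof}

\subsection{Smooth test functions}
Let $\mathcal B_q$ be the set of entire functions with $|f(\zeta)|\le e^{q|\im\zeta|}$ on $\C$. It contains every function of exponential type at most $q$ that is bounded by $1$ on $\R$.

\begin{lemma}\label{lem:Band}
Let $f\in\mathcal B_q$, and let $M$ be an integer with $1\le q\le M\le cn$. Then
\[
 \Bigl|\E\tr f(P(X))-\sum_{m<M}\frac{\nu_m(f)}{n^m}\Bigr|\le\Bigl(\frac{CM}n\Bigr)^M.
\]
\end{lemma}

\begin{proof}
Let $p=\lfloor n/r\rfloor$, and let $T$ be the Taylor polynomial of $f$ at $0$ of degree $p-1$. Bernstein's inequality gives $|f^{(j)}|\le q^j$ on $\R$. If $c$ is small, Lemma~\ref{lem:Wick} gives
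\begin{gather*}
 |\E\tr(f-T)(P(X))|\le\frac{(Kq)^p}{p!}\le e^{-p},\qquad
 |\nu_m(f-T)|\le m!\sum_{j\ge p}\frac{(Cq)^j}{j!}\le m!\,e^{-p},\\
 |\nu_m(f)|\le m!\,e^{Cq}.
\end{gather*}
The expansion \eqref{Expansion} for $T$ has only terms with $m\le n/2$. In this range $m!/n^m$ decreases by a factor at least two at each step. So the quantity in the lemma is at most $3e^{-p}+2e^{CM}M!/n^M$. Since $(CM/n)^M\ge e^{-n/(eC)}$, the term $3e^{-p}$ is absorbed by enlarging $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Smooth}]
By Theorem~\ref{thm:Sing}, $g_m$ grows at most like a power of $1/|\im z|$. So its jump across $\R$ defines a distribution supported in $\spec$, which agrees with $\nu_m$ on entire functions.

Take the Littlewood--Paley decomposition $h=\sum_qh_q$ over $q=2,4,8,\dots$. Here $h_q$ has exponential type at most $q$, and $\sup_\R|h_q|\le C_aq^{-a}\|h\|_{C^a}$. By Lemma~\ref{lem:Contour}, the series $\sum_q\nu_m(h_q)$ converges for $a>3(m-1)/2$. It defines the required extension of $\nu_m$.

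For $f\in\mathcal B_q$ put $e_M(f)=|\E\tr f(P(X))-\sum_{m<M}\nu_m(f)n^{-m}|$. Bounding each term separately gives
\begin{equation}\label{High}
 e_M(f)\le C_M\max\{1,q^{3/2}/n\}^{M-1}.
\end{equation}
Suppose that $q^{3/2}\le n$ and that $n$ is large in terms of $M$. Apply Lemma~\ref{lem:Band} with $M'=\max\{M,\lceil q\rceil\}$, and note that $(CM'/n)^{M'}\le(CM/n)^M$. Lemma~\ref{lem:Contour} bounds the terms with $M\le m<M'$. We obtain
\begin{equation}\label{Low}
 e_M(f)\le C_M\,q^{3(M-1)/2}n^{-M}.
\end{equation}
Now take $a=3M/2$. By \eqref{High} and \eqref{Low}, the remainder for $h$ is at most $C_M\|h\|_{C^a}$ times
\[
 \sum_{q\le n^{2/3}}q^{-3/2}n^{-M}+\sum_{q>n^{2/3}}q^{-3/2}n^{1-M}\le Cn^{-M}.
\]
For bounded $n$, \eqref{High} alone suffices.
\end{proof}

\begin{remark}
Let $0<\epsilon\le1$. Apply Theorem~\ref{thm:Smooth} to a nonnegative cutoff that vanishes near $\spec$ and equals $1$ at distance at least $\epsilon$ from it. The probability that $P(X)$ has an eigenvalue at such a distance is then at most $C_Mn(n\epsilon^{3/2})^{-M}$. This is the consequence of the exponent $3/2$ that was pointed out in~\cite{CGH}.
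\end{remark}

\subsection{The Stieltjes transform}
\begin{proof}[Proof of Theorem~\ref{thm:Stieltjes}]
Note that $\eta\le\kappa\le1$. Put $q=c_*n\sqrt\kappa$, where $c_*$ is a small constant.

Suppose first that $q\eta\le M+4$. Then the second term on the right of \eqref{StieltjesRem} is of order $1/\eta$. The mean Stieltjes transform and $g_0$ are at most $1/\eta$. For $1\le m<M$, \eqref{SingBound} gives $|g_m(z)|n^{-m}\le C_M\sqrt\kappa\,(1+(n\kappa^{3/2})^{-M})$. So \eqref{StieltjesRem} holds.

Now let $q\eta>M+4$. Put $p=\lfloor q\kappa/2\rfloor$ and
\[
 w(\zeta)=e^{-iq(\zeta-z)}\Bigl(\frac{\sin u}{u}\Bigr)^p,\quad u=\frac{\zeta-z}\kappa,\qquad f(\zeta)=\frac{1-w(\zeta)}{z-\zeta}.
\]
We have $|\sin u/u|\le e^{|\im u|}$, with an extra factor $e^{-a}$ when $|u|\ge1/2$, for an absolute constant $a>0$. Hence, with $y=\im\zeta$,
\begin{equation}\label{wBound}
 |w(\zeta)|\le\exp\bigl(q(y-\eta)+\tfrac q2|y-\eta|\bigr),
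\end{equation}
with an extra factor $e^{-aq\kappa/4}$ when $|\zeta-z|\ge\kappa/2$. In particular $\eta f/2\in\mathcal B_{2q}$, and
\begin{equation}\label{fClose}
 |f(x)-(z-x)^{-1}|\le\eta^{-1}e^{-q\eta/2},\qquad x\in\R.
\end{equation}

Apply Lemma~\ref{lem:Band} to $\eta f/2$ at the order $\lceil2q\rceil$. For $q\kappa<m\le2q$, Lemma~\ref{lem:Contour} gives
\[
 \frac{|\nu_m(f)|}{n^m}\le\frac1\eta\Bigl(\frac{Cq^{3/2}}{n\sqrt m}\Bigr)^m\le\frac{(Cc_*)^m}\eta.
\]
So for small $c_*$,
\begin{equation}\label{fTrunc}
 \Bigl|\E\tr f(P(X))-\sum_{m\le q\kappa}\frac{\nu_m(f)}{n^m}\Bigr|\le\frac C\eta e^{-q\kappa}.
\end{equation}

It remains to compare $\nu_m(f)$ with $g_m(z)$. Let $b=\min\{a/12,1/8\}$, and consider the following contour around $\spec$. Its lateral sides lie on $\re\zeta=\pm2K$ and its lower side on $y=-\kappa$. Its upper side runs at height $\eta/2$ where $|\re\zeta-E|\le\kappa/2$ and at height $b\kappa$ elsewhere, with two vertical steps. The point $z$ lies outside, at distance at least $\eta/2$.

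By \eqref{wBound}, $|w|\le e^{-q\eta/4}$ on the segment below $z$, and $|w|\le e^{-aq\kappa/8}$ on the rest of the contour. Also $\kappa(\zeta)\ge b\kappa$ on the whole contour. This is clear on the lateral sides and where $|y|\ge b\kappa$, and all other points satisfy $|\zeta-z|\le3\kappa/4$. Therefore, for $m\ge1$,
\[
 |\nu_m(f)-g_m(z)|=\frac1{2\pi}\Bigl|\oint\frac{w(\zeta)g_m(\zeta)}{z-\zeta}\,d\zeta\Bigr|\le\frac{e^{-cq\eta}}\eta\,C^mm!\,\kappa^{-3m/2}.
\]
For $m=0$ we use \eqref{fClose}.

If $c_*$ is small, the numbers $C^mm!\,(n\kappa^{3/2})^{-m}$ decrease geometrically for $m\le q\kappa=c_*n\kappa^{3/2}$. So replacing $\nu_m(f)$ by $g_m(z)$ in \eqref{fTrunc} costs $C\eta^{-1}e^{-cq\eta}$. By \eqref{SingBound}, dropping the terms with $M\le m\le q\kappa$ then costs $C_Mn^{-M}\kappa^{-(3M-1)/2}$. Together with \eqref{fClose}, this proves \eqref{StieltjesRem}.
\end{proof}

\section{Entire test functions and the moment generating function}\label{SectionMoment}

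\begin{proof}[Proof of Theorem~\ref{thm:Entire}]
(i) By Cauchy's estimate, the $j$-th Taylor coefficient of $h$ is $O\bigl((2e\sigma/(rj))^{rj/2}\bigr)$. Multiplying it by either bound in \eqref{Moments} gives $O\bigl((C\sigma(1/j+1/n))^{rj/2}\bigr)$. This is summable in $j$ when $n>C\sigma$. So we may exchange the Taylor series with the expectation and with the sum over $m$.

(ii) By (i), the expansion for $h(x)=e^{\xi x}$ converges for all $n$. We claim that for $m\ge1$,
\begin{equation}\label{MGFcoef}
 |\nu_m(h)|\le\frac{C^m|\xi|^{3(m-1)/2}}{\sqrt{m!}}\,e^{H(\xi)}.
\end{equation}
For $m=1$ this follows from Lemma~\ref{lem:Measure}. For $2\le m\le|\xi|$ we repeat the proof of Lemma~\ref{lem:Contour} on the contour at distance $m/|\xi|$ from the convex hull of $\spec$, where $|h|\le e^{H(\xi)+m}$. For $m>|\xi|$, \eqref{Crude} gives
\[
 |\nu_m(h)|\le m!\sum_{j\ge2m}\frac{(C|\xi|)^j}{j!}\le\frac{C^m|\xi|^{2m}}{m!}.
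\]
This implies \eqref{MGFcoef}, because $|\xi|^{(m+3)/2}\le C^m\sqrt{m!}$ and $e^{-H(\xi)}\le C^m$ in this range. Now sum \eqref{MGFcoef} over $m$, using $\sum_{m\ge1}x^{m-1}/\sqrt{m!}\le2e^{x^2}$ with $x=C|\xi|^{3/2}/n$.
\end{proof}

\appendix
\section{Some properties of semicircular families}

The full Fock space has an orthonormal basis $e_w$ indexed by the words in $1,\dots,d$, and $\Omega=e_\emptyset$. Let $l_ie_w=e_{iw}$ and $r_ie_w=e_{wi}$. The operators $s_i=l_i+l_i^*$ form a free semicircular family for the state $\tau$ given by $\Omega$. In this basis they are real symmetric matrices.

Let $\mathcal M$ be the von Neumann algebra they generate. We use two standard facts, see \cite{BKS}. First, $\tau$ is a faithful trace on $\mathcal M$, so $\Omega$ is a separating vector. Second, for each $\alpha\in[0,1]$ there is a unital completely positive map $\Gamma_\alpha$ on $\mathcal M$ such that $\Gamma_\alpha(x)\Omega$ is obtained from $x\Omega$ by multiplying the coefficient of $e_w$ by $\alpha^{|w|}$.

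The next lemma is a form of the Dyson equation and of free subordination. We prove it because our pencils are not self-adjoint.

\begin{lemma}\label{lem:Fock}
Let $t\in\C$ and $\Lambda\in\V$. Suppose that $R=R(t,\Lambda)$ exists, and let $Z=(\mathrm{id}\otimes\tau)R$.

(i) The matrix $Z$ lies in $\V$, is invertible, solves \eqref{Dyson}, and satisfies $|t|\varrho(Z)<1$.

(ii) Let $0\le t'\le t$ and $\Lambda'=Z^{-1}+t'S(Z)$. Then $R'=R(t',\Lambda')$ exists, $\|R'\|\le\|R\|$, and $(\mathrm{id}\otimes\tau)R'=Z$.
\end{lemma}

\begin{proof}
(i) In the antisymmetric case $R^T=-R$, so $Z\in\V$. Write $R\Omega=\sum_wc_w\otimes e_w$ with $c_w\in M_k(\C)$, so that $c_\emptyset=Z$. Let $p_\Omega$ be the projection onto $\Omega$. From $[r_i^*,s_j]=\delta_{ij}p_\Omega$ we get
\[
 [1\otimes r_i^*,R]=\sqrt t\,R(A_i\otimes p_\Omega)R.
\]
Applying this to $\Omega$ gives $c_{wi}=\sqrt t\,c_wA_iZ$. Hence
\[
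 c_{i_1\dots i_\ell}=t^{\ell/2}ZA_{i_1}Z\cdots A_{i_\ell}Z.
\]
The coefficient of $\Omega$ in $R^{-1}R\Omega=\Omega$ reads $(\Lambda-tS(Z))Z=1$, which is \eqref{Dyson}. Also
\[
 \sum_{\ell\ge0}\Tr(|t|\Phi)^\ell(ZZ^*)=\sum_w\|c_w\|_{HS}^2<\infty.
\]
As $\Phi$ is a positive map and $ZZ^*$ is positive definite, $(|t|\Phi)^\ell\to0$. So $|t|\varrho(Z)<1$.

(ii) We may assume $t>0$. Put $R'=(\mathrm{id}\otimes\Gamma_\alpha)R$ with $\alpha=\sqrt{t'/t}$. Then $\|R'\|\le\|R\|$, and the coefficients $c_w'$ of $R'\Omega$ are given by the formula above with $t'$ in place of $t$. Let $L'=\Lambda'\otimes1-\sqrt{t'}\sum_iA_i\otimes s_i$. The coefficient of $\Omega$ in $L'R'\Omega$ is $(\Lambda'-t'S(Z))Z=1$. The coefficient of $e_{jw}$ is
\[
 \Lambda'c'_{jw}-\sqrt{t'}\sum_iA_ic'_{ijw}-\sqrt{t'}A_jc'_w=Z^{-1}c'_{jw}-\sqrt{t'}A_jc'_w=0.
\]
Since $\Omega$ is separating, $L'R'=1$. The algebra $M_k(\C)\otimes\mathcal M$ is finite, so $R'$ is a two-sided inverse.
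\end{proof}

\begin{thebibliography}{CGH}
\bibitem[AEK]{AEK} J.~Alt, L.~Erd\H{o}s, T.~Kr\"uger, \emph{The Dyson equation with linear self-energy: spectral bands, edges and cusps}, Doc. Math. 25 (2020).
\bibitem[BH]{BH} E.~Br\'ezin, S.~Hikami, \emph{Characteristic polynomials of real symmetric random matrices}, Comm. Math. Phys. 223 (2001).
\bibitem[BIZ]{BIZ} D.~Bessis, C.~Itzykson, J.-B.~Zuber, \emph{Quantum field theory techniques in graphical enumeration}, Adv. in Appl. Math. 1 (1980).
\bibitem[BKS]{BKS} M.~Bo\.zejko, B.~K\"ummerer, R.~Speicher, \emph{$q$-Gaussian processes: non-commutative and classical aspects}, Comm. Math. Phys. 185 (1997).
\bibitem[BP]{BP} W.~Bryc, V.~Pierce, \emph{Duality of real and quaternionic random matrices}, Electron. J. Probab. 14 (2009).
\bibitem[CGH]{CGH} C.-F.~Chen, J.~Garza-Vargas, R.~van Handel, \emph{A new approach to strong convergence II. The classical ensembles}, arXiv:2412.00593.
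\bibitem[CN]{CN} B.~Collins, M.~Nagatsu, \emph{Smooth multi-trace statistics of classical ensembles: large $N$ expansions, cumulants, and matrix integrals}, arXiv:2602.04614.
\bibitem[EKN]{EKN} L.~Erd\H{o}s, T.~Kr\"uger, Yu.~Nemish, \emph{Local laws for polynomials of Wigner matrices}, J. Funct. Anal. 278 (2020).
\bibitem[FKN]{FKN} J.~Fronk, T.~Kr\"uger, Yu.~Nemish, \emph{Norm convergence rate for multivariate quadratic polynomials of Wigner matrices}, arXiv:2308.16778.
\bibitem[FS]{FS} O.~Feldheim, S.~Sodin, \emph{A universality result for the smallest eigenvalues of certain sample covariance matrices}, Geom. Funct. Anal. 20 (2010).
\bibitem[GT]{GT} F.~G\"otze, A.~Tikhomirov, \emph{The rate of convergence for spectra of GUE and LUE matrix ensembles}, Cent. Eur. J. Math. 3 (2005).
\bibitem[HT1]{HT1} U.~Haagerup, S.~Thorbj{\o}rnsen, \emph{Random matrices with complex Gaussian entries}, Expo. Math. 21 (2003).
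\bibitem[HT2]{HT2} U.~Haagerup, S.~Thorbj{\o}rnsen, \emph{A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group}, Ann. of Math. 162 (2005).
\bibitem[HT3]{HT3} U.~Haagerup, S.~Thorbj{\o}rnsen, \emph{Asymptotic expansions for the Gaussian unitary ensemble}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. 15 (2012).
\bibitem[K]{K} O.~Kopelevitch, \emph{A convergent $1/N$ expansion for GUE}, Ann. Henri Poincar\'e 19 (2018).
\bibitem[Le]{Le} F.~Lehner, \emph{Computing norms of free operators with matrix coefficients}, Amer. J. Math. 121 (1999).
\bibitem[N]{N} Y.~Naprienko, \emph{A convergent $1/n$-expansion for GSE and GOE}, arXiv preprint (2018).
\bibitem[P]{P} F.~Parraud, \emph{Asymptotic expansion of smooth functions in polynomials in deterministic matrices and iid GUE matrices}, arXiv:2011.04146.
\bibitem[S]{S} H.~Schultz, \emph{Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases}, Probab. Theory Related Fields 131 (2005).
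\bibitem[SS]{SS} D.~Shlyakhtenko, P.~Skoufranis, \emph{Freely independent random variables with non-atomic distributions}, Trans. Amer. Math. Soc. 367 (2015).
\bibitem[SW]{SW} P.~von Soosten, S.~Warzel, \emph{Random characteristics for Wigner matrices}, Electron. Commun. Probab. 24 (2019).
\end{thebibliography}

\end{document}
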